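# Local minima of the worst-case bound of the gradient method with fixed arbitrary step sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing the best $N$ fixed step sizes for the gradient method amounts to minimizing its exact worst-case bound $W_N$. We study this minimization for the final objective accuracy on smooth convex functions, in unrestricted dimension. For every $N\ge3$ we give an explicit sharp local minimizer of $W_N$ that is not global. Its value is at least $1/(4N+2\sqrt N)$, which is asymptotically no better than the best constant step size.

Our main result is that local minimizers are exponentially numerous and occur at every rate from the classical one to the optimal one. For all large $N$ and every level $\eta$ between $N^{-\log_2(1+\sqrt2)}$ and $1/N$, there are at least $2^{N/4}$ sharp local minimizers whose common value is within an absolute constant factor of $\eta$. An exact description of the sublevel sets of $W_N$ by convex programs therefore needs exponentially many pieces.

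The proofs superpose "small step / big step" regimes in orthogonal directions. A regime may violate the interpolation inequalities, but a suitable random choice of regimes satisfies them on average.

# Chapter 1. Introduction

Performance estimation [DT14, THG17] computes the exact worst case of a first-order method by semidefinite programming. The natural next task is to optimize that worst case over the method. When all past gradients may be used, a relaxation and a change of variables make this task convex [DT14], and its solution is the optimized gradient method [KF16]. For the gradient method (GM), step sizes are instead computed by branch and bound [DVR24], or by local methods with no guarantee of global optimality [KHG25].

Daccache [Dac19] studied the exact bound of GM as a function of all its step sizes. He conjectured that on $[0,2]^N$ it is the maximum of $2^N$ functions, one for each way of declaring the steps small or big. He found product formulas for many of these regimes, observed that they need not be convex, and located optimal step sizes where several regimes meet. He also found that the expected formula fails for the three-step regime (big, big, small). Eloi [Elo22] gave functions attaining several of the formulas.

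The best possible rate is now known. Let $\rho=1+\sqrt2$ and $\beta=\log_2\rho\approx1.27$. The silver step sizes achieve $O(N^{-\beta})$ [AP25]. Composition rules give many schedules with an exactly known bound, and the best of them are conjectured to be optimal [GSW25b, ZJ24]. A series of lower bounds, including [MC26, JCY26, YL26, JH26], shows that the order $N^{-\beta}$ cannot be improved.

These results concern the global minimum. They do not say whether step sizes that cannot be improved locally must be good, or whether the design problem is convex in disguise. We answer both questions negatively. We know of no earlier proof that a non-global local minimizer exists. The work has three parts.

- Chapter 2 recalls the problem and the composition rules, and shows how to superpose regimes.
- Chapter 3 gives a criterion for local optimality. It yields a non-global local minimizer for every $N\ge3$ (Theorem 3.3). We then state the main result (Theorem 3.4) and its consequence for convex formulations.
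- Chapter 4 proves the main result.

# Chapter 2. Performance estimation problem

## 2.1 Formulation

For normalized step sizes $h\in\mathbb R^N$, the method is $x_i=x_{i-1}-\frac{h_i}{L}\nabla f(x_{i-1})$ for $1\le i\le N$. Its exact worst-case bound is

$$W_N(h)=\sup\frac{f(x_N)-f(x_*)}{\frac L2\|x_0-x_*\|^2}.$$

The supremum is over all dimensions, all $L$-smooth convex functions $f$ with a minimizer $x_*$, and all $x_0\ne x_*$. By scaling we take $L=1$.

**Definition 2.1.** A point $h^0$ is a *sharp local minimizer* if there is $\kappa>0$ such that $W_N(h)\ge W_N(h^0)+\kappa\|h-h^0\|$ for all $h$ near $h^0$.

## 2.2 Regimes and convex interpolation

Let $h\in(1,\infty)^N$ and $S\subseteq\{1,\dots,N\}$. The steps in $S$ are the big ones, and we say that they are *cut*. Cutting between $k-1$ and $k$ for each $k\in S$ divides $\{0,\dots,N\}$ into *segments*. If the steps inside a segment sum to $s$, its *mass* is $1+s$, except for the last segment, whose mass is $1+2s$.

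We attach a scalar trajectory to $S$. Put $x_0=1$ and $x_i=x_{i-1}-h_ig_{i-1}$. On each segment, let $g_i$ be the first iterate of that segment divided by its mass. Then

$$x_i-g_i=r_ig_i,$$

where $r_i\ge0$ is the sum of the steps remaining in the segment, increased by $s$ on the last segment. If the masses are $m_0,\dots,m_{|S|}$, then

$$b_S(h):=2x_Ng_N-g_N^2=\frac{\prod_{k\in S}(h_k-1)^2}{m_0^2\cdots m_{|S|-1}^2\;m_{|S|}}.\tag{2.1}$$

These are the product formulas of [Dac19]. For a probability law on the sets $S$, define

$$Q_{ij}=\mathbb E\,[\,r_ig_i(g_i-g_j)\,].$$

**Lemma 2.1.** *If $Q_{ij}\ge0$ for all $i<N$ and $j\le N$, then $W_N(h)\ge\mathbb E\,b_S(h)$.*

*Proof.* Let $\mathbf x_i$ and $\mathbf g_i$ be the vectors with one coordinate for each $S$, equal to $\sqrt{\mathbb P(S)}$ times $x_i$ and $g_i$. As in [MC26], put

$$K=\operatorname{conv}\{0,\mathbf g_0,\dots,\mathbf g_N\},\qquad f(x)=\max_{g\in K}\ \langle g,x\rangle-\tfrac12\|g\|^2 .$$

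This function is convex, and its gradient is the projection onto $K$. So it is $1$-smooth, with minimum $f(0)=0$.

For $i<N$ we have $\langle\mathbf x_i-\mathbf g_i,\mathbf g_i-\mathbf g_j\rangle=Q_{ij}\ge0$ and $\langle\mathbf x_i-\mathbf g_i,\mathbf g_i\rangle\ge0$. Hence $\nabla f(\mathbf x_i)=\mathbf g_i$, and the $\mathbf x_i$ are the iterates of GM. Finally, $\|\mathbf x_0\|=1$ and $2f(\mathbf x_N)\ge2\langle\mathbf g_N,\mathbf x_N\rangle-\|\mathbf g_N\|^2=\mathbb E\,b_S$. □

**Example 2.1.** Take $N=3$, $S=\{1,2\}$ and $h_1,h_2\le2$. Then $0<g_2<g_0$ and $r_2>0$, so $Q_{20}<0$. This is the regime for which the formula failed in [Dac19]. It can still be used in Lemma 2.1 if other regimes compensate for it.

The lower bounds of [MC26, JCY26, YL26] realize products similar to (2.1), with a loss at each cut. Closest to Lemma 2.1 is a construction of [JH26] on four consecutive intervals, which approximately realizes a weighted mean of three such terms. Local optimality requires a construction with no loss.

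## 2.3 Composed step sizes

**Definition 2.2.** A *block* is a list of step sizes with a binary tree, whose leaves are the iterates and whose *nodes* are the steps. The single iterate $\bullet$ has mass $1$, and counts as both an *ordinary* and a *terminal* block.

Let $X$ be an ordinary block of mass $A$, and let $X'$ be a block of mass $B$. Their join consists of the steps of $X$, a step $1+\alpha$, and the steps of $X'$.

- If $X'$ is ordinary, the *ordinary join* $(X,X')$ and its mass $M$ are given by
$$(1+\alpha/A)(1+\alpha/B)=2,\quad\alpha>0,\qquad M=A+B+\alpha=AB/\alpha .$$
We write $t=B/\alpha=M/A$.
- If $X'$ is terminal, the *terminal join* $(X\,|\,X')$ and its mass are given by
$$u(u-1)=2A/B,\quad u>1,\quad\alpha=A/u,\qquad M=2A+B+2\alpha=u^2B .$$
We write $w=\alpha/B=(u-1)/2$.

If its steps sum to $s$, an ordinary block has mass $1+s$ and a terminal block has mass $1+2s$. In an ordinary join, $\alpha$ is less than $\min(A,B)$ and increases strictly with $A$ and $B$. Moreover $1<t<1+2B/A$, and $t=\rho$ when $A=B$.

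The only external result needed in our proofs is the following. See also [ZJ24].

**Theorem 2.2** ([GSW25b, Theorems 1 and 3, Lemma 1]). *The step sizes $h$ of a terminal block of mass $M$ satisfy $W_N(h)=1/M$.*

**Notations 2.1.** The *silver blocks* are $\Sigma_0=\bullet$ and $\Sigma_k=(\Sigma_{k-1},\Sigma_{k-1})$, with $2^k$ iterates and mass $\rho^k$. We call $\Sigma_1$ a *doublet*. The two *triplets* $(\Sigma_1,\bullet)$ and $(\bullet,\Sigma_1)$ have different lists of steps but the same mass $c=4.0154\ldots$ A *sextet* is any of the four ordinary joins of two triplets.

# Chapter 3. Identification of local minima

## 3.1 A criterion

We identify each node $v$ with the block below it, and write $\alpha_v$ and $M_v$ for its parameters. Define $\pi_v$, and the *weight* $p_{v'}$ of a node $v'$ with parent $v$, by

$$\pi_v=\frac{\alpha_v}{M_v+\alpha_v},\qquad p_{v'}=\pi_{v'}\Big(1+\frac{M_{v'}}{\alpha_v}\Big).\tag{3.1}$$

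Note that $p_{v'}<1$ exactly when $\alpha_{v'}<\alpha_v$.

A set $S$ of nodes is *admissible* if it contains all ancestors of its elements. From now on, all laws are on admissible sets. For an ordinary block taken alone, trajectories are defined as in Section 2.2, with every segment having mass $1+s$.

For $i\ne j$, let $v$ be the smallest node containing both indices. We say that $v$ *separates* them. The ordered pair $(i,j)$ is *relevant* if $i$ is not the last index of a child of $v$.

If $i<N$ and the pair is not relevant, then $r_ig_i(g_i-g_j)=0$ for every admissible $S$ and every $h$. Indeed, $r_i=0$ if $v$ is cut, and $g_i=g_j$ otherwise.

**Definition 3.1.** A law is *strict* if $Q_{ij}>0$ for all relevant pairs. Consider a block whose weights are all less than $1$. A *certificate* for it is a strict law that always cuts the root, and cuts every other node $v'$ with conditional probability $p_{v'}$ given that its parent is cut.

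We write $\nu^{[p]}=(1-p)\delta_\emptyset+p\,\nu$.

**Proposition 3.1.** *If a terminal block has a certificate, its step sizes $h^0$ are a sharp local minimizer of $W_N$.*

*Proof.* Keep the tree fixed and let $h$ vary near $h^0$. Regard each $\alpha$ as the corresponding step minus one, and each mass as $1+s$ or $1+2s$. For ordinary and terminal nodes respectively, put

$$e_v=\log\frac{\alpha M}{AB},\qquad e_v=\log\frac{\alpha\sqrt M}{A\sqrt B}.$$

These functions vanish at $h^0$. Cutting the nodes of an admissible $S$ from the top down, (2.1) gives

$$b_S(h)=\frac1{M_{\rm root}(h)}\exp\Big(2\sum_{v\in S}e_v(h)\Big).\tag{3.2}$$

Differentiate $M=A+B+\alpha$ and $M=2A+B+2\alpha$ at $h^0$, and eliminate $d\alpha$ using the definition of $e_v$. We obtain respectively

$$\begin{aligned}(M+\alpha)\,d\log M&=\alpha\,de_v+(A+\alpha)\,d\log A+(B+\alpha)\,d\log B,\\ (M+\alpha)\,d\log M&=2\alpha\,de_v+2(A+\alpha)\,d\log A+(B+\alpha)\,d\log B.\end{aligned}$$

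Let $D_v=d\log M_v/\pi_v$ for ordinary nodes, and half of this for terminal nodes. Both identities become

$$D_v=de_v+\sum_{v'}p_{v'}D_{v'},$$

where the sum is over the children of $v$ that are not leaves. This has two consequences.

First, the $N$ forms $de_v$ are linearly independent. A direction that annihilates all of them leaves every mass, and hence every step, unchanged.

Second, let $P_v$ be $\pi_{\rm root}$ times the product of the weights along the path from the root to $v$. Then $d\log M_{\rm root}=2\sum_vP_v\,de_v$. By (3.2), every law satisfies, at $h^0$,

$$\mathbb E\,b_S=\frac1{M_{\rm root}},\qquad d\,\mathbb E\,b_S=\frac2{M_{\rm root}}\sum_v\big(\mathbb P(v\in S)-P_v\big)\,de_v.\tag{3.3}$$

If $\nu$ is the certificate, then $\nu^{[\pi_{\rm root}]}$ is strict and has marginals $P_v$. All weights lie in $(0,1)$, so every vector close to $(P_v)$ is also the vector of marginals of some law: cut from the top down with the required conditional probabilities.

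Mix a small amount of such a law into $\nu^{[\pi_{\rm root}]}$. For some $\tau>0$, we obtain $2N$ strict laws, each of which changes exactly one marginal, by $+\tau$ or by $-\tau$. By continuity they all satisfy the hypothesis of Lemma 2.1 near $h^0$. Theorem 2.2 and (3.3) now give

$$W_N(h)\ge W_N(h^0)+\frac{2\tau}{M_{\rm root}(h^0)}\max_v|de_v(h-h^0)|-O(\|h-h^0\|^2).$$

The maximum is a norm of $h-h^0$, which proves the claim. □

## 3.2 Joining two blocks

In an ordinary block, rescale the trajectory so that its last gradient is $1$, and call the resulting gradients $\gamma_i$. Let $\sigma=(-1)^{|S|}$, and let $\bar r_i$ be the value of $r_i$ for $S=\emptyset$. Primes refer to the right child.

**Lemma 3.2.** *For admissible $S$, the first iterate is $\sigma M$, and*

$$|\gamma_i|\ge1,\qquad |r_i\gamma_i|\le\bar r_i .$$

*If the root of $(X,X')$ is cut, the gradients on $X'$ are those of $X'$. The gradients on $X$ are those of $X$ multiplied by $-t\sigma'$.*

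*Proof.* The case $S=\emptyset$ is clear. Otherwise we use induction. The first iterate $\sigma'B$ of $X'$ is $-\alpha$ times the last gradient of $X$, which gives the factor $-t\sigma'$. The first two claims follow from $tA=M$ and $t>1$.

For $i\in X$, let $a\le A$ be the value of $\bar r_i$ in $X$ alone. Then $ta\le a+M-A$, and the right side is the value of $\bar r_i$ in the join. □

This lemma makes strictness a local property. Given that a node $v$ is cut, the modulus of its first iterate does not depend on $S$. If $v$ is not cut, the pairs that it separates contribute nothing. So the sign of $Q_{ij}$ can be computed inside the separating node, under the conditional law given that this node is cut.

**Notations 3.1.** For a law on an ordinary block, put

$$\theta=\mathbb E\sigma,\quad\Gamma_i=\mathbb E\gamma_i,\quad\Xi_i=\mathbb E\sigma\gamma_i,\quad Y_i=\mathbb E r_i\gamma_i,\quad Z_i=\mathbb E\sigma r_i\gamma_i,\quad\phi_i=\mathbb E r_i\gamma_i^2 .$$

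A bound written without an index holds for every index. Lemma 3.2 gives

$$|Y_i|,|Z_i|\le\phi_i,\qquad\phi_i\ge\mathbb P(\emptyset)\,\bar r_i,\qquad Y_i,Z_i\ge(2\mathbb P(\emptyset)-1)\,\bar r_i.\tag{3.4}$$

Now cut the root of $(X,X')$ and use independent laws on the two children. For $i\in X$ and $j\in X'$,

$$Q_{ij}=t^2\phi_i+tY_i\Xi'_j,\qquad Q_{ji}=\phi'_j+tZ'_j\Gamma_i\ \ge\ -\tfrac14t^2\Gamma_i^2\,\mathbb E r_j.\tag{3.5}$$

The last bound comes from completing the square inside the expectation. The quantities $(\Gamma,Y,\phi,\Xi,Z)$ of the join are

$$(-t\theta'\Gamma,\,-t\theta'Y,\,t^2\phi,\,t\Xi,\,tZ)\ \text{ on }X,\qquad(\Gamma',\,Y',\,\phi',\,-\theta\Xi',\,-\theta Z')\ \text{ on }X'.\tag{3.6}$$

Every law that we put on a child gives positive probability to $\emptyset$. Hence the term $\phi$ in (3.5) is positive for relevant pairs.

Cutting only the root gives gradients of opposite signs on the two children. This contributes positively to the relevant pairs separated by the root, and zero to all other pairs.

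## 3.3 A non-global local minimizer for every $N\ge3$

Let $T_1=\bullet$ and $T_{k+1}=(T_k,\bullet)$. The steps of these blocks are the increasing step sizes of Teboulle and Vaisbourd [TV23]. We add one long final step.

**Theorem 3.3.** *For every $N\ge2$, the step sizes of $(T_N\,|\,\bullet)$ are a sharp local minimizer of $W_N$, with value at least $1/(4N+2\sqrt N)$. For $N\ge3$ they are not a global minimizer.*

*Proof.* Let $1+a_k$ be the $k$-th step of $T_N$. Then $\sqrt2-1=a_1<a_2<\dots<1$. By (3.1), the weight of $T_k$ lies in $(a_{k-1}/a_k,1)$ for $2\le k<N$.

Let $A$ be the mass of $T_N$, so that $a_{N-1}=(A-1)/(A+1)$. The final join has $u=\frac12+\sqrt{2A+1/4}\le A/3+2.05$. The weight of $T_N$ therefore satisfies

$$p=\frac{(A-1)(1+u)}{A^2+2A-1}\le\frac{(A-1)(A/3+3.05)}{A^2+2A-1}<0.6 .$$

The last inequality is $\frac4{15}A^2-\frac{91}{60}A+2.45>0$, and this quadratic has negative discriminant.

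The weights determine the law. Inside $T_N$, each admissible set leaves one initial segment followed by single iterates, and each such set has positive probability. We have $r_i=0$ outside the initial segment, and $|\gamma_j|$ decreases strictly after it. Thus every contribution to a pair inside $T_N$ is nonnegative. A relevant pair has $j>i+1$, and the initial segment $\{0,\dots,j-1\}$ contributes positively to it.

The remaining relevant pairs are $(i,N)$ with $i<N-1$, for which $Q_{iN}=\phi_i+\alpha Y_i$. Given that the root is cut, all nodes of $T_N$ are cut with probability at least $pa_1$, and then $r_i=0$. Lemma 3.2 gives

$$Y_i\ge\big(1-p-p(1-a_1)\big)\bar r_i\ge0 .$$

The law is therefore a certificate, and Proposition 3.1 applies. Since $A\le2N-1$, the total mass is $u^2=2A+u\le4N+2\sqrt N$.

For $N=3$ this mass is $11.408\ldots$, whereas $(\Sigma_1\,|\,(\bullet\,|\,\bullet))$ has mass $6+4\sqrt2=11.656\ldots$ For $N\ge4$, replace the initial $T_4$, of mass $5.717\ldots$, by $\Sigma_2$, of mass $5.828\ldots$ This increases the total mass, and so decreases the bound by Theorem 2.2. □

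**Example 3.1.** For $N=2$ we recover the optimal pair $(\sqrt2,1.8768)$ identified in [Dac19]. For $N=3$ we obtain approximately $(1.4142,1.6012,2.1888)$, with $W_3\approx0.08765$. Here the regimes $(S,S,S)$, $(S,S,B)$, $(S,B,B)$ and $(B,B,B)$ of [Dac19] meet. Every small change of these steps is harmful, although $(\sqrt2,1+\sqrt2,3/2)$ achieves $0.08579$.

## 3.4 Local minimizers at every rate

**Theorem 3.4.** *There are absolute constants $C$ and $N_0$ with the following property. For every $N\ge N_0$ and every $\eta\in[N^{-\beta},N^{-1}]$, the function $W_N$ has at least $2^{N/4}$ sharp local minimizers in $(1,\infty)^N$ with a common value in $[\eta/C,\,C\eta]$.*

By [JH26], no step sizes have a bound of smaller order than $N^{-\beta}$. The lower end of the range is thus best possible.

**Corollary 3.5.** *For $1\le k\le m$, let $\psi_k$ be a convex function on a convex subset $C_k$ of a Euclidean space, and let $H_k:C_k\to\mathbb R^N$ be continuous. Suppose that for every $\eta$,*

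$$\{h\in(0,\infty)^N:W_N(h)\le\eta\}=\bigcup_{k=1}^mH_k\big(\{\psi_k\le\eta\}\big).$$

*Then $m\ge2$ if $N\ge3$, and $m\ge2^{N/4}$ if $N\ge N_0$.*

*Proof.* The right side has at most $m$ connected components. A sharp local minimizer with value $\eta$ is an isolated point of the left side. Apply Theorems 3.3 and 3.4. □

# Chapter 4. Proof of the main theorem

We grow a block by appending doublets, then sextets, then silver blocks, and we close it with a terminal block. The sextets supply the multiplicity, and the largest silver blocks set the rate. Chains of growing silver blocks appear in [ZLDC25], and endings made of shrinking silver blocks appear in [GSW25a]. Our task is to construct certificates.

Deep cuts in a block create large gradients. By (3.6), a neighbouring block with $\theta=0$ hides them from all earlier iterates. The weights, however, do not allow $\theta=0$ on average. We therefore use two *phases*, shared by many blocks:

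- In the *active* phase, each block has $\theta=0$ and may be cut deeply.
- In the *passive* phase, only the root of each block may be cut.

## 4.1 Small blocks

An ordinary block with two children of equal mass has $\pi=1/(2+2\rho)$. Its *passive law* with parameter $\varepsilon$ cuts only the root with probability $\varepsilon$, and cuts nothing otherwise. For this law,

$$\theta=1-2\varepsilon,\qquad\Gamma\in\{1-(1+\rho)\varepsilon,\ 1\},\qquad\Xi\in\{1+\sqrt2\,\varepsilon,\ 1-2\varepsilon\}.\tag{4.1}$$

In a triplet, the doublet has weight $(1+c)/(2+2\rho)=0.7344\ldots$ The law determined by this weight is a certificate. Indeed, its only relevant pair is separated by the root, and $r=0$ when both nodes are cut. The gradients are as follows.

| Triplet | Root cut | Both nodes cut |
|---|---|---|
| $(\Sigma_1,\bullet)$ | $(-c/\rho,\,-c/\rho,\,1)$ | $(c,\,-c/\rho,\,1)$ |
| $(\bullet,\Sigma_1)$ | $(-c,\,1,\,1)$ | $(c,\,-\rho,\,1)$ |

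*Table 4.1: Gradients $\gamma$ in the triplets.*

All weights inside a silver block equal $1/2$. For $\Sigma_2$ we use the following family of laws.

| Cut nodes | Probability | $\sigma$ | $\gamma$ | $r$ |
|---|---|---|---|---|
| none | $1-2y-2z$ | $+$ | $(1,1,1,1)$ | $(2\rho,1+\rho,\sqrt2,0)$ |
| root | $y$ | $-$ | $(-\rho,-\rho,1,1)$ | $(\sqrt2,0,\sqrt2,0)$ |
| root, left child | $z$ | $+$ | $(\rho^2,-\rho,1,1)$ | $(0,0,\sqrt2,0)$ |
| root, right child | $z$ | $+$ | $(\rho,\rho,-\rho,1)$ | $(\sqrt2,0,0,0)$ |
| all | $y$ | $-$ | $(-\rho^2,\rho,-\rho,1)$ | $(0,0,0,0)$ |

*Table 4.2: Laws on $\Sigma_2$.*

The relevant pairs are $(0,2)$, $(0,3)$, $(2,1)$ and $(2,0)$. For $y>0$ the first three have $Q>0$, while $Q_{20}=\sqrt2(1+\rho)(y-\sqrt2z)$. So the law is strict whenever $y>\sqrt2z$.

## 4.2 Chains of doublets

**Lemma 4.1.** *Let $V_0$ be $(\Sigma_1,\bullet)$ or $\Sigma_2$, and let $V_k=(V_{k-1},\Sigma_1)$. For every $k\ge1$, the block $V_k$ has a certificate with $-0.52\le\Gamma\le1$.*

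*Proof.* Let $t_k$ be the parameter of the $k$-th join, and let $p_k$ be the weight of $V_k$. The values $\alpha$ increase along the chain, so $t_k$ decreases and $p_k<1$ for $k\ge1$.

For $V_0$, take as certificate $\nu_0$ the law of Section 4.1 for the triplet, or the law $(y,z)=(0.3,0.2)$ for $\Sigma_2$. Tables 4.1 and 4.2 give:

| $V_0$ | $t_1$ | $p_0$ | $\Gamma$ under $\nu_0^{[p_0]}$ |
|---|---|---|---|
| $(\Sigma_1,\bullet)$ | $1.9151\ldots$ | $0.5450\ldots$ | in $[-0.46,\,1.83]$ |
| $\Sigma_2$ | $1.6632\ldots$ | $0.7344\ldots$ | in $[-0.35,\,1]$ |

Define $\nu_k$ by cutting the root of $V_k$, using $\nu_{k-1}^{[p_{k-1}]}$ on the left, and cutting the doublet independently with its weight $(1+t_k)/(2+2\rho)$. By (4.1), this doublet has

$$\theta_k=\frac{\rho-t_k}{1+\rho}\in(0,0.42),\quad t_k\theta_k<0.43,\quad-0.46\le\Gamma'\le1,\quad0\le\Xi'\le1.61 .$$

It also has $Y'=Z'=\phi'$. When $V_0$ is the triplet, $t_1\theta_1<0.28$.

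Induction with (3.4) and (3.6) gives $-0.52\le\Gamma\le1$ and $Y\ge-0.42\,\phi$ under $\nu_k$, for all $k\ge1$. Both bounds survive mixing with $\delta_\emptyset$.

Now apply (3.5) to the relevant pairs separated by $V_k$. We have $Q_{ji}>0$ because $0.52\,t_k<1$. For $k=1$, we have $Q_{ij}>0$ because $1.61<t_1$. For $k\ge2$, it holds because $0.42\cdot1.61<1$. The other relevant pairs are covered by induction. □

## 4.3 Active laws

Let $\lambda_2$ be the law $(y,z)=(1/4,1/8)$ of Table 4.2. It is strict, and the table gives

$$\theta=0,\qquad\Xi,Y,Z\ge0,\qquad-0.79\le\Gamma\le1.\tag{4.2}$$

For $k\ge3$ and $\omega\in[1/2,3/5]$, define a law $\lambda_k^\omega$ on $\Sigma_k$ as follows, and put $\lambda_k=\lambda_k^{1/2}$.

- With probability $1-\omega$, use the passive law with parameter $1/2$.
- With probability $\omega$, cut the root and use independent copies of $\lambda_{k-1}$ on the children.

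**Lemma 4.2.** *The law $\lambda_k^\omega$ is strict, satisfies (4.2), and has $\Gamma\ge-0.36$. It cuts the root with probability $(1+\omega)/2$, and each node of depth $d\ge1$ with probability $\frac32\omega2^{-d}$.*

*Proof.* We use induction on $k$. The probabilities follow because $\lambda_{k-1}$ cuts each node of depth $d\ge0$ with probability $\frac342^{-d}$.

Both parts of the mixture have $\theta=0$ and $\Xi,Y,Z\ge0$, by (3.4), (3.6) and (4.1). On the left child, $\Gamma=-(1-\omega)/\sqrt2$. On the right child, $\Gamma$ lies between $1-1.79\,\omega$ and $1$.

Pairs inside a child are covered by induction. Let $i$ be in the left child and $j$ in the right one. The second part of the mixture contributes nonnegatively to $Q_{ij}$, and also to $Q_{ji}$ if $\Gamma_i\ge0$. Otherwise, (3.5) and the contribution from cutting only the root give

$$Q_{ji}\ge\Big(\tfrac{1-\omega}2(1+\rho)-\tfrac\omega4(0.79\rho)^2\Big)\bar r_j\ge0.13\,\bar r_j,$$

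where $\bar r_j$ is taken in the right child. Hence the law is strict. □

Given $q$ and $a$, set

$$\omega=\frac{2q}{3a},\qquad\varepsilon=\frac{2q/3-a/2}{1-a}.\tag{4.3}$$

Suppose that $\omega\in[1/2,3/5]$ and $\varepsilon\in[0,1]$. Use $\lambda_k^\omega$ with probability $a$, and the passive law with parameter $\varepsilon$ otherwise. The mixture is strict and cuts each node of depth $d\ge0$ with probability $q2^{-d}$. It is therefore $\nu^{[q]}$ for a certificate $\nu$ of $\Sigma_k$.

**Lemma 4.3.** *Every sextet has a certificate $\nu$ with the following property. For $0.2928\le q\le0.2931$, the law $\nu^{[q]}$ is the mixture, with probabilities $0.57$ and $0.43$, of an active law satisfying*

$$\theta=0,\quad Y,Z\ge0,\quad\Xi\ge-0.7,\quad-2.38\le\Gamma\le1.7,\quad\mathbb E r_j\le0.833\,\bar r_j,$$

*and a passive law with $\varepsilon\in[0.018,0.025]$.*

*Proof.* Each triplet has weight $0.4446\ldots$ Let $S_1$ consist of the root, let $S_3$ consist of the root and the roots of both triplets, and let $S_5$ contain all five nodes. The required marginals are obtained by giving these sets the probabilities

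$$0.5553\ldots,\qquad0.1180\ldots,\qquad0.3265\ldots$$

For $S_5$ all $r_i$ vanish. For $S_3$, the gradients on the right triplet are in the middle column of Table 4.1. Those on the left triplet are $\rho$ times the entries of that column. The relevant pairs inside the triplets thus have $Q>0$.

Consider a relevant pair $(i,j)$ separated by the root. The set $S_1$ contributes at least $(1+\rho)\bar r_i$, where $\bar r_i\ge\sqrt2$ is taken in the triplet of $i$. The set $S_3$ contributes only if $i$ is the first index of a doublet, and then $r_i=\sqrt2$. There are two cases.

- If the triplet is $(\bullet,\Sigma_1)$, then $\gamma_i\in\{1,\rho\}$ and $\gamma_j\le\rho$. The contribution is at least $-2$.
- If the triplet is $(\Sigma_1,\bullet)$, the contribution is at least $-\sqrt2(\rho c)^2/4>-34$. In this case $\bar r_i=c-1>3$.

In both cases the weighted sum is positive, so $\nu$ is a certificate.

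Define the active law by giving probability $1/2$ to $\emptyset$, probabilities $q\nu(S_3)/0.57$ and $q\nu(S_5)/0.57$ to $S_3$ and $S_5$, and the rest to $S_1$. Take $\varepsilon=(q-0.285)/0.43$. The mixture is then $\nu^{[q]}$.

The three nonempty sets have odd size, so $\theta=0$ and $\Xi=1-\Gamma$. By (3.4), $Y,Z\ge0$. The active probabilities satisfy

$$\mathbb P(S_1)\in(0.271,0.272),\qquad\mathbb P(S_3)+\mathbb P(S_5)<0.229,\qquad\mathbb P(S_5)>0.167 .$$

For $S_1$, the gradients are $-\rho$ on the left and $1$ on the right. For $S_3$ and $S_5$, they lie in $[-\rho c,\rho^2]$ on the left and in $[-c,c]$ on the right. The remaining bounds follow. □

## 4.4 Long chains

Call a left child of weight $p$ *mild* if $p\le1/2$ and it has a certificate $\nu$ such that $0\le\Gamma\le1.01$ under $\nu^{[p]}$. By (3.4), that law also has $Y\ge0$.

**Lemma 4.4.** *Let $V_k=(V_{k-1},X_k)$ for $1\le k\le m$, where $V_0$ is mild in $V_1$. Suppose that the $X_k$ are all sextets, or all silver blocks with at least eight iterates. Suppose also that their masses are nondecreasing, and that the mass of $X_k$ is at most $1/2000$ of that of $V_{k-1}$. Then $V_m$ has a certificate with $-2.38\le\Gamma\le1.7$.*

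*Proof.* The values $\alpha$ increase along the chain, so each $V_k$ with $k<m$ has a weight $p_k<1$. Every join has $1<t\le1.001$. Hence $X_k$ has weight $q=(1+t)/(2+2\rho)\in[0.2928,0.2931]$.

For sextets use Lemma 4.3, with active probability $a=0.57$. For silver blocks use (4.3) with $a=0.36$, which gives $\omega\in(0.54,0.55)$. In both cases $0.018\le\varepsilon\le0.025$.

Draw one phase for the whole chain, and let $\nu_0$ be the given certificate of $V_0$. Given the phase, define $\nu_k$ by cutting the root of $V_k$ and using, independently, $\nu_{k-1}^{[p_{k-1}]}$ on the left and the law of that phase on $X_k$.

Averaged over the phase, $\nu_m$ has the required marginals. It is strict inside $V_0$ and inside each $X_k$. It remains to treat the relevant pairs formed by $i\in V_{k-1}$ and $j\in X_k$.

*Passive phase.* Each $X_k$ has

$$0\le\theta'\le0.964,\qquad0.91\le\Gamma'\le1,\qquad0\le\Xi'\le1.036,\qquad Y',Z'\ge0 .$$

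By (3.6) and induction, the laws on the left satisfy $-0.98\le\Gamma\le1.01$ and $Y\ge-0.964\,\phi$. Both expressions in (3.5) are positive, since $0.964\cdot1.036<1$ and $0.98\,t<1$.

*Active phase.* Now $\theta'=0$. By (3.6), the law on $V_{k-1}$ has $Y\ge0$. It has $\Gamma\ge0$ except possibly on $X_{k-1}$, when $k\ge2$. Since $\Xi'\ge-0.7$, we get $Q_{ij}>0$. Since $0\le Z'\le\phi'$, we get $Q_{ji}>0$ whenever $\Gamma_i\ge-0.36$.

Only $Q_{ji}$ for sextets with $i\in X_{k-1}$ is left. Take $\bar r_j$ in $X_k$. By (3.5), the active value is at least

$$-\tfrac14(1.001\cdot2.38)^2\cdot0.833\,\bar r_j\ge-1.19\,\bar r_j .$$

In the passive phase $\Gamma_i\ge0.91$, so (3.4) bounds the value below by $(0.975+0.95\cdot0.91)\bar r_j\ge1.83\,\bar r_j$. The average is positive because $0.43\cdot1.83>0.57\cdot1.19$.

Finally, the stated bounds on $\Gamma$ hold in each phase, by (3.6). □

## 4.5 The last steps

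Let $R_0=\bullet$ and $R_l=(\Sigma_{2l-1}\,|\,R_{l-1})$, with mass $F_l$ and parameter $u_l$. Definition 2.2 gives

$$F_l=u_l^2F_{l-1},\qquad u_1=2.753\ldots,\qquad u_{l+1}(u_{l+1}-1)=\rho^2(1-1/u_l).$$

The map $u_l\mapsto u_{l+1}$ is increasing and fixes $\rho$. As $u_2=2.490\ldots$, we have $\rho<u_l<2.5$ for all $l\ge2$.

**Lemma 4.5.** *If the join $(V\,|\,R_l)$ has $l\ge1$ and $u\ge\rho$, and $V$ is mild in it, then it has a certificate.*

*Proof.* In a terminal block, normalize the first iterate to equal the mass, and call the gradients $\zeta_j$. For $S=\emptyset$ they all equal $1$. If the root of $(X\,|\,X')$ is cut, Lemma 3.2 gives

$$\zeta_i=\frac{2u}{u-1}\,\sigma\gamma_i\ \text{ on }X,\qquad\zeta_j=-u\sigma\zeta'_j\ \text{ on }X',\tag{4.4}$$

where $\sigma$ and $\gamma$ refer to $X$. In particular, $|\zeta_j|\ge2$ throughout any $R_k$ whose root is cut.

Consider a join $(X\,|\,R_k)$ with $k\ge1$ and $u\ge\rho$, so that $w\ge1/\sqrt2$. Every terminal node has $\pi=1/(4w+5+1/w)\le1/9$, in terms of its own $w$. Hence $R_k$ has weight

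$$p'\le(1+1/w)/9<0.27 .$$

Cut the root and use independent laws on the children. Assume that:

- **(a)** the law on $X$ has $Y\ge0$ and $-0.7\le\Gamma\le1.4$;
- **(b)** the law on $R_k$ is $\mu^{[p']}$, where $\mu$ always cuts the root and $\mathbb E_\mu\zeta'\ge-6$.

Normalize the last gradient of $X$ to $1$. For $i\in X$ and $j\in R_k$,

$$Q_{ij}=\phi_i+wY_i\,\mathbb E\zeta'_j,\qquad Q_{ji}=\mathbb E\big[r_j\,w\zeta'_j\,(w\zeta'_j+\Gamma_i)\big].$$

The first is positive for relevant pairs, since $w\,\mathbb E\zeta'_j\ge w(1-7p')>-7/9$. In the second, the empty set contributes positively because $\Gamma_i>-w$. All other sets contribute nonnegatively because $|w\zeta'_j|\ge\sqrt2>|\Gamma_i|$.

We now arrange (a) and (b) at every join. Draw one phase, active with probability $2/3$. Given the phase, use independent laws on the children of each terminal join, and cut each $R_k$ with its weight.

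- On $V$, use the law from the definition of mildness, in both phases.
- On $\Sigma_{2k-1}$ with $k\ge2$, the weight is $q=(1+u_k)/(2+2\rho)\in(0.5,0.513)$. Use (4.3), which gives $\omega=q$ and $\varepsilon=2q-1<0.026$.
- In $R_1$, cut the doublet with its weight $0.549\ldots$, in both phases.

Condition (a) holds in the first two cases, and the laws averaged over the phase are strict inside those blocks. The only relevant pair of $R_1$ has $Q=\phi+wY>0$.

For (b), let $\mu_k$ be the law of $R_k$, given the phase and given that its root is cut. By (4.1) and (4.4), the three means $\mathbb E_{\mu_1}\zeta$ are approximately $5.58$, $-0.31$ and $0.27$.

In the active phase, (4.2) and (4.4) give $\mathbb E_{\mu_k}\zeta\ge0$ for $k\ge2$. In the passive phase, we prove $|\mathbb E_{\mu_k}\zeta|\le6$ by induction. On the left child, the means lie between $0$ and $(2+\sqrt2)\cdot1.04$. On the right child, their modulus is at most $2.5\,(1+5\cdot0.27)<6$.

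Thus (b) holds in both phases, and the average over the phase is a certificate. □

## 4.6 $N$ steps of GM

*Proof of Theorem 3.4.* Let $N$ be large. Fix an integer $K\ge8$ with $2^K\le N/10^5$, and put $H=N+5000\rho^K$. Let $l$ be the largest integer with $F_l\le H/3$. Then $l\ge1$ and $F_l>H/24$.

Build an ordinary block $V$ by successive joins on the right:

1. Start with $(\Sigma_1,\bullet)$ or $\Sigma_2$, and append $m_1\in\{10^4,10^4+1,10^4+2\}$ doublets.
2. Append $m_2$ arbitrary sextets.
3. Append $5000$ copies of each of $\Sigma_8,\dots,\Sigma_K$, in this order.

Our step sizes are those of $(V\,|\,R_l)$.

*Number of steps.* Stage 3 uses at most $10^4\cdot2^K\le N/10$ iterates. Since $F_l\ge\rho^{2l}$, the number of iterates of $R_l$ is at most

$$4^l\le H^{1/\beta}\le N^{1/\beta}+N/20 .$$

The six choices in Stage 1 cover all residues modulo $6$. For large $N$, we can therefore obtain exactly $N+1$ iterates with $m_2\ge N/8$. The choices of sextets give $4^{m_2}\ge2^{N/4}$ distinct lists of steps, all with the same mass.

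*Value.* Appending a block adds between one and two times its mass. Each block in Stages 1 and 2 has mass between one and two times its number of iterates. Hence the mass $A$ of $V$ satisfies $3H/4\le A\le4H$.

It follows that $4.5\le2A/F_l\le192$. The final join thus has $\rho<u<15$ and mass between $H$ and $17H$. By Theorem 2.2,

$$\frac1{17H}\le W_N\le\frac1H.\tag{4.5}$$

*Certificate.* For large $N$, each block appended in Stages 2 and 3 has at most $1/2000$ of the preceding mass. Indeed, $10^4\rho>2000\rho c$, Stage 2 contributes mass at least $3N/4$, and $5000>2000\rho$.

At the beginning of either stage, let $B_-$ be the mass of the last block appended, and $B$ that of the next one. The block built so far, of mass $A_0$, has weight at most

$$\frac{B_-}{A_0}+\frac{B_-}{\alpha}\le1.002\,\frac{B_-}{B}.$$

For Stage 2 this is below $1/4$. The block is then mild by Lemma 4.1, and Lemma 4.4 applies. For Stage 3 it is below $0.01$. The bounds of Lemma 4.4 give mildness again, and that lemma applies a second time.

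Finally, $V$ has weight $\pi_V(1+u)\le16/2000<0.01$, so it is mild too. Lemma 4.5 and Proposition 3.1 show that all these lists of steps are sharp local minimizers.

Given $\eta\in[N^{-\beta},N^{-1}]$, choose the allowed $K$ nearest to $\log_\rho(1/\eta)$. Then $H$ is within an absolute constant factor of $1/\eta$, and (4.5) completes the proof. □

# Chapter 5. Conclusion

## 5.1 Research outcomes

**Local minima.** Local optimality of the step sizes of GM implies no acceleration, even when the bound increases linearly in every direction. Non-global sharp local minimizers exist from three steps on. For large $N$, exponentially many occur at every rate between $1/N$ and $N^{-\beta}$, up to a constant factor.

**Design of step sizes.** For large $N$, an exact convex description of the sublevel sets, in the sense of Corollary 3.5, needs exponentially many pieces. This does not exclude a convex relaxation that has the same global optimum.

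**Worst-case regimes.** Regimes that violate the interpolation inequalities can contribute to an exact worst case through superposition. Proposition 3.1 turns this into a sufficient condition for local optimality that is linear in the probabilities of the regimes.

## 5.2 Further research

We have not settled the conjecture of [GSW25b] that the best composed schedule is globally optimal. The constants $C$ and $N_0$ in our proof are large, and we give no estimate of the basins of attraction. It would be useful to know which local minimizers are reached from natural starting points, and whether every local minimizer satisfies $W_N=O(1/N)$.
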